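# What Does a Ball Correlation Near One Certify? Rigidity and Sharp Stability Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball correlation ranks predictors in model-free screening, and it equals one when the response is a similarity transform of the predictor. We ask what a value equal or close to one implies. Let the predictor $X\in\mathbb R^d$ have a bounded density that is positive and continuous on a connected open set and zero elsewhere. Let the response $Y\in\mathbb R^q$ be arbitrary, and use Euclidean distances. For $q\ge d\ge2$ and for $q=d=1$, we show that on bounded sets a truncated mean distance from a similarity is at most a constant times $\{1-\mathbf{BCor}^2(X,Y)\}^{1/k}$. Here $k$ is the least positive integer for which the harmonic polynomials of degree at most $k+1$ in $d$ variables span more than $q$ dimensions. When $X$ has all moments, this exponent is optimal, and a linear bound holds exactly when $q<d(d+3)/2$. For $q<d$, Ball correlation is bounded away from one. For $d=1<q$, it equals one exactly when the response is a helical function of the predictor with increasing chord lengths.

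**Keywords:** Ball Correlation; Rigidity; Spherical Harmonics; Variable Screening.

## 1. INTRODUCTION

Marginal screening reduces a large set of predictors by keeping those with the highest dependence scores. For Pearson correlation, as used by Fan and Lv (2008), the top of the scale has a precise meaning: one minus the squared correlation is the relative error of the best linear fit. Distance correlation (Székely et al., 2007), used for screening by Li et al. (2012), attains one only at similarity transformations. Móri and Székely (2019) proposed this property as an axiom for dependence measures.

Pan et al. (2019) built the screening procedure BCor-SIS on Ball correlation (Pan et al., 2020). It needs no moments, and it scores group predictors of different dimensions against a multivariate response. Their Lemma 2(iii) states that a similarity has Ball correlation one. The lemma leaves open whether the converse holds and what a score close to one means. We know of no earlier answer to either question.

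The closest results concern ordinal embedding. Kleindessner and von Luxburg (2014) and Arias-Castro (2017) showed that a nonconstant map from a domain in $\mathbb R^d$ to $\mathbb R^d$ that preserves all distance comparisons is a similarity. For $\alpha$-dense point sets and comparisons within triples, Arias-Castro (2017) reported a uniform error $O(\sqrt\alpha)$. Ellenberg and Jain (2019) obtained $O\{\alpha\log(1/\alpha)\}$ on the line. These results require equal dimensions and allow no violated comparison. Jain et al. (2016) allowed violations generated by a known link function. In our problem the dimensions may differ, the violations are arbitrary, and $Y$ need not be a function of $X$. Moreover, Ball correlation squares a covariance, so it does not directly distinguish a preserved ordering from a reversed one.

Table 1 illustrates the answer. The distance from a similarity is controlled by a power of $1-\mathbf{BCor}^2$, and the best power drops in steps as the response dimension grows.

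**Table 1:** Response dimensions $q$ with optimal exponent $1$, $1/2$ or $1/3$, under conditions (C1) and (C2) below.

| Predictor dimension | Exponent $1$ | Exponent $1/2$ | Exponent $1/3$ |
|---|---|---|---|
| $d=1$ | 1 | none | none |
| $d=2$ | 2–4 | 5–6 | 7–8 |
| $d=3$ | 3–8 | 9–15 | 16–24 |
| $d=4$ | 4–13 | 14–29 | 30–54 |

For predictors satisfying the density condition (C1), we obtain four results. i) We determine all Euclidean responses with Ball correlation one. ii) For $q\ge d\ge2$ and $q=d=1$, we prove a stability inequality with no assumption on the conditional law of the response. iii) When the predictor has all moments, we show that the exponent cannot be improved for any such $(d,q)$. iv) We transfer the inequality to the empirical scores of BCor-SIS.

Section 2 states the stability theorem and its sharpness. Section 3 treats scalar predictors and empirical scores. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

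## 2. METHODOLOGIES

### 2.1 A Review of Ball Correlation

Throughout, $|\cdot|$ is the Euclidean norm. Let $W_i=(X_i,Y_i)$, $i=0,1,2$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^q$, and let $\mu$ be the law of $X$. Put
$$\delta^X=I(|X_0-X_2|\le|X_0-X_1|),\qquad \delta^Y=I(|Y_0-Y_2|\le|Y_0-Y_1|).$$
The definitions of Pan et al. (2019) can be written as follows.

**Definition 1.** *The Ball covariance and Ball correlation are given by*
$$\mathbf{BCov}^2(X,Y)=E\{\operatorname{Cov}^2(\delta^X,\delta^Y\mid W_0,W_1)\},\qquad
\mathbf{BCor}^2(X,Y)=\frac{\mathbf{BCov}^2(X,Y)}{\mathbf{BCov}(X,X)\,\mathbf{BCov}(Y,Y)},$$
*with $0/0=0$. The deficit is $\varepsilon(X,Y)=1-\mathbf{BCor}^2(X,Y)$.*

A similarity of $\mathbb R^q$ is a map $Sy=a+bOy$ with $b>0$ and $O$ orthogonal. The deficit is unchanged when a similarity is applied to either variable.

### 2.2 Distance from a Similarity

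Let $q\ge d$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^q$, and write $y=y^\parallel+y^\perp$ for the resulting orthogonal decomposition.

**Definition 2.** *For a bounded Borel set $K\subset\mathbb R^d$, let*
$$\ell(x,y)=\min\{1,\ |y^\parallel-x|+|y^\perp|^2\},\qquad L_K(X,Y)=\inf_S E\{\ell(X,SY)\,I(X\in K)\},$$
*where $S$ ranges over the similarities of $\mathbb R^q$.*

When $q=d$, $\ell$ is the truncated absolute error. The normal component is squared because it affects distances only at second order. Indeed, for $w=(x,y)$ and $w'=(x',y')$ define the stress
$$s(w,w')=\min\big\{1,\ \big||y-y'|^2-|x-x'|^2\big|\big\}.$$
For $x,x'$ in a bounded set, expanding the squares gives
$$s(w,w')\le C\{\ell(w)+\ell(w')\}.\tag{1}$$

For $j\ge1$, the harmonic polynomials of degree at most $j$ in $d$ variables form a space of dimension
$$H_d(j)=\binom{d+j-1}{d-1}+\binom{d+j-2}{d-1}.$$
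This is also the dimension of the polynomials of degree at most $j$ restricted to the unit sphere. The same count appears in the spherical design bound of Delsarte et al. (1977).

**Definition 3.** *The stability index is $k=k(d,q)=\min\{j\ge1:H_d(j+1)>q\}$, with $\min\emptyset=\infty$.*

Thus $k=1$ if and only if $q<d(d+3)/2$, and $k=\infty$ if and only if $d=1<q$.

### 2.3 Theoretical Properties

We use two conditions on the predictor.

**(C1)** $X$ has a bounded density that is positive and continuous on a connected open set $U\subset\mathbb R^d$ and vanishes outside $U$.

**(C2)** $E|X|^m<\infty$ for every $m\ge1$.

Condition (C1) covers nondegenerate normal, $t$ and Cauchy laws, and the uniform law on any bounded domain. It requires no regularity of the boundary. Condition (C2) is needed only for sharpness.

**Theorem 1.** *(Stability of Ball correlation) Assume (C1).*

*(i) Suppose $q\ge d$ and $k<\infty$. For every response $Y\in\mathbb R^q$ there is a similarity $S$ such that, for every bounded Borel set $K$,*
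$$E\{\ell(X,SY)\,I(X\in K)\}\le C_K\,\varepsilon(X,Y)^{1/k},$$
*where $C_K$ depends only on $\mu$, $q$ and $K$. In particular, $\mathbf{BCor}(X,Y)=1$ if and only if $Y=a+bOX$ almost surely, for some $a\in\mathbb R^q$, $b>0$ and $q\times d$ matrix $O$ with $O^TO=I_d$.*

*(ii) If $q<d$, then $\varepsilon(X,Y)\ge c$ for every $Y\in\mathbb R^q$, where $c>0$ depends only on $\mu$.*

**Theorem 2.** *(Sharpness) Assume (C1), (C2) and $q\ge d$.*

*(i) Let $K$ be a bounded Borel set with $\mu(K)>0$. There are responses $Y^{(t)}\in\mathbb R^q$ and constants $c,C>0$ such that, for all small $t>0$,*
$$L_K(X,Y^{(t)})\ge ct,\qquad \varepsilon(X,Y^{(t)})\le Ct^k .$$
*For $k=\infty$, the second inequality means that the deficit is $O(t^j)$ for every $j$.*

*(ii) If $U$ is bounded and $k<\infty$, then $\varepsilon(X,Y)\le C\,L_U(X,Y)$, with $C$ independent of $Y$.*

The two theorems together give the following.

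**Corollary 1.** *Assume (C1) with $U$ bounded, and let $q\ge d$. There are constants $c,C>0$ such that*
$$c\,L_U(X,Y)\le 1-\mathbf{BCor}^2(X,Y)\le C\,L_U(X,Y)\quad\text{for all }Y\in\mathbb R^q$$
*if and only if $q<d(d+3)/2$.*

**Remark 1.** *Below this threshold the deficit measures lack of fit, up to constants, as one minus a squared Pearson correlation does. From the threshold on, the response has enough room to bend almost isotropically. Such bending changes distances far more than it changes their order.*

## 3. EXTENSIONS

### 3.1 Scalar Predictors with Multivariate Responses

Theorem 1 omits $d=1<q$, a common setting for BCor-SIS. Here the converse of Lemma 2(iii) of Pan et al. (2019) is false, and we can list all the exceptions.

**Theorem 3.** *(Perfect Ball correlation with a scalar predictor) Assume (C1) with $d=1$, and let $Y\in\mathbb R^q$. Then $\mathbf{BCor}(X,Y)=1$ if and only if, almost surely,*
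$$Y=a+vX+\sum_{j=1}^J(b_j\cos\omega_jX+c_j\sin\omega_jX),$$
*where $J\ge0$, the vectors $v,b_1,c_1,\dots,b_J,c_J$ are mutually orthogonal, $|b_j|=|c_j|$, and*
$$\chi(r)=|v|^2r^2+4\sum_{j=1}^J|b_j|^2\sin^2(\omega_jr/2)$$
*is strictly increasing for $0<r<\operatorname{diam}U$.*

These curves are the finite-dimensional screw lines of von Neumann and Schoenberg (1941), who assumed that chord lengths are translation invariant. Here that invariance has to be derived, and the interval $U$ may be bounded.

### 3.2 Empirical Scores

Given $n$ independent observations of predictors $X^{(1)},\dots,X^{(p)}$ and a response $Y$, BCor-SIS computes the empirical squared Ball correlations $\widehat\rho_1,\dots,\widehat\rho_p$.

**Corollary 2.** *Suppose that each predictor has the same law $\mu$ satisfying (C1), that $q\ge d$ and $k<\infty$, and that $\mathbf{BCov}(Y,Y)\ge b_0>0$. Let $K$ be a bounded Borel set and $0<\alpha<1$. With probability at least $1-\alpha$,*
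$$L_K(X^{(r)},Y)\le C\Big\{1-\widehat\rho_r+\sqrt{\log(2p/\alpha)/n}\Big\}^{1/k}\qquad\text{for all }r\le p,$$
*where $C$ depends only on $\mu$, $q$, $K$ and $b_0$.*

The dependence among the predictors is unrestricted, and no moments are needed.

## 4. EXAMPLES

**Example 1.** Let $X$ be uniform on the unit disc, with polar coordinates $(R,\Theta)$, and let $J_l$ denote the Bessel functions. For $q=5$, the family in Theorem 2 is, up to an isometry and with $t=\omega^2$,
$$Y^{(t)}=\frac2\omega\Big(\frac{J_0(\omega R)}{\sqrt2},\ J_1(\omega R)\cos\Theta,\ J_1(\omega R)\sin\Theta,\ J_2(\omega R)\cos2\Theta,\ J_2(\omega R)\sin2\Theta\Big).$$
Here $L_U$ has order $\omega^2$, while the deficit has order $\omega^4$. By Corollary 1, no such gap is possible in four dimensions. The construction truncates the expansion of a Bessel kernel. The flat limit of these kernels was studied for interpolation by Fornberg et al. (2006).

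**Example 2.** Let $X\sim N(0,1)$ and $Y=(X,\cos X,\sin X)$. Then $\chi(r)=r^2+2-2\cos r$ is strictly increasing, so $\mathbf{BCor}(X,Y)=1$.

**Example 3.** Let $X$ be uniform on the union of two distant unit balls $G_1,G_2\subset\mathbb R^d$, and let $Y=(X,I(X\in G_2))$. All comparisons are preserved, so $\mathbf{BCor}(X,Y)=1$. Hence connectedness cannot be dropped from (C1).

## 5. DISCUSSION

Under (C1), we have identified all Euclidean responses with Ball correlation one. Under (C1) and (C2), we have found the exact power at which a high score forces approximate similarity. For a fixed group predictor, this guarantee weakens as the response dimension grows.

Several questions remain. Our constants are not explicit, and their growth in $d$ and $q$ would matter in applications. The proof uses inner products, so it does not cover other norms. It also gives no value for the largest Ball correlation attainable when $q<d$.

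## APPENDIX

Write $\varepsilon=\varepsilon(X,Y)$. The constants in $c$, $C$, $O(\cdot)$ and $\lesssim$ may depend on $\mu$, $q$ and fixed sets, but not on $Y$. Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. Let $\sigma_r$ be the uniform law on its boundary, and put $\sigma=\sigma_1$.

We write $Y_x$ for a draw from a fixed version of the law of $Y$ given $X=x$, and put $w_x=(x,Y_x)$. Draws at distinct points are independent. A triple $(x_0,x_1,x_2)$, with centre $x_0$, is *mismatched* if the corresponding indicators $\delta^X$ and $\delta^Y$ differ.

### A.1 From Ball Correlation to Comparisons

**Lemma 1.** *Assume (C1).*

*(i) $\varepsilon\le30\,P(\delta^X\ne\delta^Y)$.*

*(ii) For every compact $\mathcal K\subset\{(x,x')\in U^2:x\ne x'\}$, we have $P\{\delta^X\ne\delta^Y,\ (X_0,X_1)\in\mathcal K\}\lesssim\varepsilon$.*

*Proof.* Condition on $(W_0,W_1)$. Let $a$ be the mean of $\delta^X$, let $v_X,v_Y$ be the variances of the two indicators, and let $\gamma$ be their correlation, taken as zero if $v_Xv_Y=0$. Let $D$ be the probability that they differ. Since $a$ is uniform on $[0,1]$, we have $\mathbf{BCov}^2(X,X)=Ev_X^2=1/30$.

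(i) The conditional covariance and $v_Y$ both differ from $v_X$ by at most $D$, and all three are at most $1/4$ in absolute value. Hence $\mathbf{BCov}^2(X,Y)$ and $\mathbf{BCov}^2(Y,Y)$ both lie within $ED/2$ of $1/30$. This gives (i).

(ii) We may assume that $\varepsilon$ is small. The Cauchy–Schwarz inequality gives
$$1-\varepsilon=\frac{E(\gamma^2v_Xv_Y)}{(Ev_X^2\,Ev_Y^2)^{1/2}}\le\{30E(\gamma^4v_X^2)\}^{1/2},$$
so $E\{(1-\gamma^2)v_X^2\}\le\varepsilon/15$. Let $p_{ij}$ be the conditional probability that $\delta^X=i$ and $\delta^Y=j$. Regression on a binary variable is linear, so
$$(1-\gamma^2)v_X=\sum_{j=0}^1\frac{p_{0j}p_{1j}}{p_{0j}+p_{1j}}\ge\frac12\sum_{j=0}^1\min(p_{0j},p_{1j})=\frac12\min(D,1-D,a,1-a).$$
For fixed $\tau\in(0,1/2)$ and $A=\{\tau\le a\le1-\tau\}$, it follows that
$$E\{\min(D,1-D)I_A\}\lesssim\varepsilon.\tag{2}$$

Let $K_0$ be the first projection of $\mathcal K$. Choose $\lambda>0$ so that the closed $10\lambda$-neighbourhood $K_1$ of $K_0$ lies in $U$. The function $a$ is continuous and lies in $(0,1)$ on pairs of distinct points of $U$. We can therefore fix $\tau$ so that $A$ holds on $\mathcal K$ and on all pairs in $K_1$ at distance at least $\lambda$.

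*Step 1: each centre has an orientation.* Fix $w_0$, and take two values $w_1,w_1'$ for which $A$ holds. Their $Y$-balls are nested. If the first is the smaller, every point inside both $X$-balls is a mismatch for $w_1$ or a match for $w_1'$. If the second is the smaller, the same holds for every point outside both $X$-balls. Thus $D+(1-D')\ge\tau$. For this centre, either $D\ge\tau/2$ throughout $A$ or $1-D\ge\tau/2$ throughout $A$.

Put $e^+=E(DI_A\mid W_0)$ and $e^-=E\{(1-D)I_A\mid W_0\}$. Call $W_0$ *direct* if $e^+\le e^-$, and *reversed* otherwise. The dichotomy and (2) give
$$E(e^+;\text{direct})+E(e^-;\text{reversed})\lesssim\varepsilon.\tag{3}$$

*Step 2: reversed centres are rare.* We use the cone argument of Stone (1977). Partition $\mathbb R^q$ into $n_q$ cones of angular diameter at most $\pi/3$. Let $Q$ be a ball of radius $\lambda$ centred within $4\lambda$ of $K_0$, and let $Q'$ be a translate of $Q$ by a vector of length $5\lambda$. Put $t=P(X_0\in Q,\ W_0\text{ reversed})$.

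Given $W_1$, the following hold together with probability at least $t^2/(2n_q)$:

- $W_0,W_2$ are reversed and $X_0,X_2\in Q$;
- $Y_0-Y_1$ and $Y_2-Y_1$ lie in the same cone;
- $|Y_2-Y_1|\le|Y_0-Y_1|$.

These imply $\delta^Y=1$. If $X_1\in Q'$, then also $\delta^X=1$. Hence (3) gives $t^2\lesssim\varepsilon$. By a finite cover, reversed centres within $4\lambda$ of $K_0$ have probability $O(\sqrt\varepsilon)$.

*Step 3: a linear bound.* Given $W_0$ with $X_0\in K_0$, the event
$$\lambda<|X_0-X_1|<|X_1-X_2|<|X_0-X_2|<4\lambda,\qquad W_1,W_2\text{ direct},$$
has probability at least $c$, by Step 2. If the comparisons at centres $W_1$ and $W_2$ match, then $|Y_0-Y_1|\le|Y_1-Y_2|\le|Y_0-Y_2|$, so the comparison at $W_0$ matches too. If $W_0$ is reversed, we thus have a mismatch at a direct centre or a match at a reversed one. By (3), $P(X_0\in K_0,\ W_0\text{ reversed})\lesssim\varepsilon$. Adding $E(e^+;\text{direct})$ proves (ii). ∎

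We use Lemma 1(ii) in the following form. A random triple is mismatched with probability $O(\varepsilon)$ if its law is at most $C\mu^{\otimes3}$ and its first two points range over a fixed compact set $\mathcal K$ as above.

### A.2 Comparing Two Segments

In Sections A.2–A.5, assume (C1), $q\ge d$ and $k<\infty$. Since $\ell\le1$, we may assume that $\varepsilon$ is below a small constant. The value $\varepsilon=0$ is allowed. Put
$$\eta=\varepsilon^{1/k},\qquad N=q+1,\qquad m=2(d+k+2),\qquad h_0=1/(4mN).$$
Translate and rescale $X$ so that $U$ contains $B_{R_0}$, where $R_0=R_0(d,q)$ is large enough to contain all configurations in Sections A.2–A.4. This changes the loss only by constant factors.

A *basic segment* has endpoints $x$ and $x+Ru$, where $x$ is uniform on $B_{40}$, $u\sim\sigma$, and $R$ is uniform on $[h_0,25]$, all independent. Put $V=|Y_x-Y_{x+Ru}|^2$, and let $(R',V')$ be an independent copy of $(R,V)$. The next lemma is an averaged form of the chaining of comparisons in Kleindessner and von Luxburg (2014).

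**Lemma 2.** *$P(R<R',\ V\ge V')\lesssim\varepsilon$.*

*Proof for $d\ge2$.* Fix a large odd integer $n=n(d,q)$. Given $R=r<r'=R'$, put $r_j=r+j(r'-r)/n$. Take $x_0$ uniform on $B_{40}$, and set $x_{j+1}=x_j+r_ju_j$ for $0\le j\le n$, with independent $u_j\sim\sigma$.

The sum of two steps of lengths $\alpha,\beta$ has a density that is positive and jointly continuous in $(\alpha,\beta,z)$ on $|\alpha-\beta|<|z|<\alpha+\beta$. If $25/n\le h_0/2$, the sum of two consecutive steps therefore has density at least $c$ on the annulus $h_0\le|z|\le3h_0/2$. For $i\ge2$, the $i$-fold convolution of the indicator of this annulus is continuous and positive on $|z|<3ih_0/2$. So for large $n$, the law of $x_n$ given $(r,r',x_0,u_0)$ has density at least $c$ on $B_{40}$.

It is thus enough to bound the probability that $|Y_{x_0}-Y_{x_1}|\ge|Y_{x_n}-Y_{x_{n+1}}|$. This event forces a mismatch of some triple $(x_j,x_{j-1},x_{j+1})$. Each such triple has bounded density. Indeed, $(r_{j-1},r_j)$ is a fixed invertible linear image of $(r,r')$, both lengths are at least $h_0$, and $x_j$ is uniform on a translate of $B_{40}$ given all lengths and directions. Lemma 1 applies.

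*Proof for $d=q=1$.* Take $z_-$ uniform on $[-302,-301]$, $z_+$ uniform on $[301,302]$, and $x<x'$ in $[-300,300]$. If neither $(z_-,x,x')$ nor $(z_+,x',x)$ is mismatched, subtracting squared distances gives $(Y_{z_+}-Y_{z_-})(Y_{x'}-Y_x)>0$. Fix $w_{z_\pm}$ by Fubini's theorem, and replace $Y$ by $-Y$ if necessary. Then
$$\iint_{-300\le x<x'\le300}P(Y_x\ge Y_{x'})\,dx\,dx'\lesssim\varepsilon.\tag{4}$$

Consider segments $[\alpha,\alpha+r]$ and $[\beta,\beta+r']$ with $r<r'\le25$ and $|\alpha-\beta|\ge100$. The mean $z$ of their four endpoints lies between the segments, at distance more than one from each. It is above the midpoint of $\alpha+r$ and $\beta$, and below the midpoint of $\alpha$ and $\beta+r'$. If $Y$ is increasing on these five points and the corresponding triples centred at $z$ match, then
$$Y_{\alpha+r}+Y_\beta<2Y_z<Y_\alpha+Y_{\beta+r'}.$$
So the first segment has the shorter image.

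Apply this twice, passing through an intermediate segment of length $(R+R')/2$ whose left endpoint is uniform on $[200,201]$. Every pair and triple used has bounded density. The result follows from (4) and Lemma 1. ∎

### A.3 From Ranks to Distances

For a random quantity $G$ depending on $(x,u)$, write
$$\langle G\rangle_b=\int_{B_b}\int EG\,d\sigma(u)\,dx.$$
We repeatedly use the identity
$$-2\Big(\sum_ic_iz_i\Big)\cdot\Big(\sum_jc_j'z_j'\Big)=\sum_{i,j}c_ic_j'|z_i-z_j'|^2,\qquad\text{valid when }\sum_ic_i=\sum_jc_j'=0.\tag{5}$$

**Lemma 3.** *After translating and rescaling $Y$, put $Z_x=Y_xI(|Y_x|\le1)$ and $Z(t)=Z_{x+tu}$. Then:*

*(a) $\int_{B_{10}}P(Z_x\ne Y_x)\,dx\lesssim\varepsilon$.*

*(b) There are $h\in[h_0,2h_0]$ and real numbers $\pi_0=1,\pi_1,\dots,\pi_N$ with $\sum\pi_i=0$ and $\sum|\pi_i|\le2^N$ such that $\langle|\sum_i\pi_iZ(ih)|^2\rangle_6\lesssim\varepsilon$.*

*(c) There is a Borel function $\Phi:[0,2]\to[0,4]$ with $\Phi(0)=0$ and $\sup\Phi\ge c$ such that*
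$$\big\langle\big||Z(0)-Z(r)|^2-\Phi(r)\big|\big\rangle_4\lesssim\varepsilon\qquad\text{uniformly in }r\in[0,2].$$

*Proof. Step 1: normalization.* Let $F$ be the distribution function of $V$, and let $F^{-1}$ be its quantile function with $F^{-1}(0)=0$. Define
$$\varphi(r)=F^{-1}\Big(\frac{r-h_0}{25-h_0}\Big),\qquad \widetilde R=h_0+(25-h_0)F(V).$$
Then $V=\varphi(\widetilde R)$ almost surely, and Lemma 2 gives
$$E|\widetilde R-R|\le25\,E|I(V'\le V)-I(R'\le R)|\lesssim\varepsilon.\tag{6}$$
Lemma 2 also gives $P(V=0)^2\lesssim\varepsilon$, so $\varphi(23)>0$. Rescale $Y$ to make $\varphi(23)=1$.

By (6), $P(R\le22,\ V>1)\lesssim\varepsilon$. Apply this to segments from $B_{12}\setminus B_{11}$ to $B_{10}$. Fubini's theorem gives a point $y$ with $\int_{B_{10}}P(|Y_x-y|>1)\,dx\lesssim\varepsilon$. Translating $y$ to the origin proves (a).

Next take a basic segment conditioned on $x\in B_{10}$ and $R\ge24$, and cut it into 25 equal pieces. By (6), except with probability $O(\varepsilon)$, the whole segment has $V\ge1$ and each piece has $V\le\varphi(3/2)$. The triangle inequality gives
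$$\varphi(3/2)\ge1/625.\tag{7}$$

*Step 2: good lengths.* Put $\bar\varphi=\min(\varphi,4)$ and $\bar\varphi(0)=0$. Call $r\in[h_0,3]$ *good* if, given $R=r$, we have $V=\varphi(\widetilde R)$ almost surely and $E|\widetilde R-r|\le\Lambda\varepsilon$, and if in addition
$$|\bar\varphi(t)-\bar\varphi(r)|\le\Lambda|t-r|\qquad\text{for all }t\in[h_0,25].$$
The lengths that are not good have measure at most $C/\Lambda$. This follows from Markov's inequality and the Hardy–Littlewood weak-type inequality for the measure $d\bar\varphi$. Fix $\Lambda$ so that this measure is less than $h_0/(3N)$. By (a), every good $r$ satisfies
$$\big\langle\big||Z(0)-Z(r)|^2-\bar\varphi(r)\big|\big\rangle_7\lesssim\varepsilon.\tag{8}$$

Now let $r\in(0,2]$ be arbitrary. By a union bound, there is $h\in[h_0,2h_0]$ for which the $3N$ lengths
$$h,2h,\dots,Nh,\qquad r+h,\ r+2h,\dots,\ r+2Nh$$
are all good.

*Step 3: a prediction formula.* By (8), some realization of $Z(0),Z(h),\dots,Z(Nh)$ has all squared distances within $O(\varepsilon)$ of $\bar\varphi(|i-j|h)$. These $q+2$ points are affinely dependent. By (5), there are real $c_i$ with $\sum c_i=0$ and $\max|c_i|=1$ such that
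$$T(c):=\sum_{i,j}c_ic_j\bar\varphi(|i-j|h)=O(\varepsilon).$$

The form $T(c)$ depends only on the sums $\sum_ic_ic_{i+l}$, hence only on the modulus of $c(z)=\sum c_iz^i$ on the unit circle. As in classical linear prediction, remove the roots at zero and reflect the other roots in the open unit disc to its exterior. This gives a real polynomial
$$\pi(z)=\prod_l(1-\zeta_lz)=\sum_{i=0}^N\pi_iz^i,\qquad|\zeta_l|\le1,$$
with $|c(z)|=M|\pi(z)|$ on the circle for some $M>0$. Then $\pi_0=1$, $\pi(1)=0$ and $\sum|\pi_i|\le2^N$. Also $1\le\max_{|z|=1}|c(z)|\le2^NM$, so $T(\pi)=M^{-2}T(c)=O(\varepsilon)$. Now (5) and (8) give (b).

*Step 4: all lengths.* This step resembles self-correction in property testing (Blum et al., 1993). Apply (5) to $\sum_i\pi_iZ(-ih)$ and $\sum_j\pi_jZ(r+jh)$. By (b) and the Cauchy–Schwarz inequality,
$$\Big\langle\Big|\sum_{i,j}\pi_i\pi_j|Z(-ih)-Z(r+jh)|^2\Big|\Big\rangle_4\lesssim\varepsilon.$$
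Each term with $(i,j)\ne(0,0)$ involves the good length $r+(i+j)h$, so by (8) it is within $O(\varepsilon)$ of a constant in mean. The remaining term, $|Z(0)-Z(r)|^2$, therefore has the same property. At the cost of a factor two, we may take its constant $\Phi(r)$ to be its average, which is Borel in $r$ and at most four. Finally, (7) and (8) at a good length in $[3/2,2]$ give $\sup\Phi\ge c$. ∎

### A.4 The Harmonic Rank Bound

**Lemma 4.** *There is an affine map $g_0:\mathbb R^d\to\mathbb R^q$ with $\int_{B_3}E|Z_x-g_0(x)|^2dx\lesssim\eta$.*

*Proof for $d\ge2$.* Let $f(x)=EZ_x$ on $B_{10}$, extended by zero, and let $\kappa=-\sum_{i=1}^N\pi_i\sigma_{ih}$. Lemma 3(b) and Jensen's inequality give
$$\int_{B_6}E|Z_x-\kappa*f(x)|^2dx\lesssim\varepsilon,\qquad\int_{B_6}|f-\kappa*f|^2dx\lesssim\varepsilon.$$
Let $\kappa_j$ be the $j$-fold convolution of $\kappa$, which is supported in $B_1$ for $j\le m$. Put $g=\kappa_m*f$. Since $\kappa*f-g=\sum_{j=1}^{m-1}\kappa_j*(f-\kappa*f)$, Young's inequality gives
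$$\int_{B_3}E|Z_x-g(x)|^2dx\lesssim\varepsilon.\tag{9}$$
The classical bound $|\widehat\sigma(\xi)|\lesssim(1+|\xi|)^{-(d-1)/2}$ yields $|\widehat\kappa_m(\xi)|\lesssim(1+|\xi|)^{-(d+k+2)}$. So $\kappa_m$ is a radial $C^{k+1}$ function with norm $O(1)$.

Extend $\Phi$ by zero and put $\Psi=-\frac12\kappa_m*\kappa_m*\Phi(|\cdot|)$. This is a radial $C^{2k+2}$ function with norm $O(1)$. Let $P,Q$ be real homogeneous polynomials of degrees $i,j\in\{1,\dots,k+1\}$. The functions $P(\partial)\kappa_m$ and $Q(\partial)\kappa_m$ have integral zero. Hence, for $x\in B_3$,
$$P(\partial)g(x)\cdot Q(\partial)g(x)=-\frac12\iint [P(\partial)\kappa_m](x-z)\,[Q(\partial)\kappa_m](x-z')\,E|Z_z-Z_{z'}|^2\,dz\,dz'.$$
By Lemma 3(c), this equals $[P(\partial)Q(-\partial)\Psi](0)+O(\varepsilon)$.

Since $\Psi$ is radial, we may average the polynomial $PQ$ over the orthogonal group. The average is zero if $i+j$ is odd, and is $|\xi|^{i+j}\int PQ\,d\sigma$ otherwise. Put $\beta_l=[(-\nabla^2)^l\Psi](0)$. Then, uniformly on $B_3$,
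$$P(\partial)g\cdot Q(\partial)g=(-1)^{(i-j)/2}\beta_{(i+j)/2}\int PQ\,d\sigma+O(\varepsilon),\tag{10}$$
where the main term is read as zero for odd $i+j$.

Take $\sigma$-orthonormal bases of the homogeneous harmonic polynomials of degrees $1,\dots,k+1$, together with $|\xi|^2$. These $H_d(k+1)$ polynomials are orthonormal on the sphere. By (10), the Gram matrix of the vectors $P(\partial)g(x)$ is within $O(\varepsilon)$ of the diagonal matrix with entries $\beta_{\deg P}$. The Gram matrix is singular, because $H_d(k+1)>q$. With $n_l=|\beta_l|+\varepsilon$, we obtain
$$\min_{1\le l\le k+1}n_l\lesssim\varepsilon.\tag{11}$$

Next apply (10) and the Cauchy–Schwarz inequality to $\xi_1^l$ and $\xi_1^l|\xi|^2$. This gives
$$n_{l+1}^2\lesssim n_ln_{l+2},\qquad1\le l\le k-1.$$
If $n_1n_2>0$, induction and $n_1\lesssim1$ give $n_l\gtrsim n_2^{l-1}/n_1^{l-2}\gtrsim n_2^{l-1}$ for $2\le l\le k+1$. Then (11) shows that $n_1\lesssim\varepsilon$ or $n_2\lesssim\varepsilon^{1/k}$. This conclusion is trivial if $n_1n_2=0$.

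By (10), either all first derivatives or all second derivatives of $g$ are $O(\sqrt\eta)$ on $B_3$. Taylor's formula and (9) complete the proof.

*Proof for $d=q=1$.* Here $\eta=\varepsilon$. For nonnegative $\alpha,\beta$ we have $(\alpha-\beta)^2\le|\alpha^2-\beta^2|$. Apply this to consecutive increments of $Z$. By (4) and Lemma 3(a),(c),
$$\int_{B_3}\int_0^1E|Z_{x-r}-2Z_x+Z_{x+r}|^2\,dr\,dx\lesssim\varepsilon.$$
Let $\kappa_0$ be a smooth even probability density supported in $[-1,1]$. With $f$ as above, put $g=\kappa_0*f$. Integrating the second difference against $\kappa_0$ gives (9). Integrating it against $\kappa_0''$ gives $\int_{B_3}|g''|^2\lesssim\varepsilon$. Taylor's formula applies again. ∎

**Lemma 5.** *After a further rescaling of $Y$, $\iint_{B_1\times B_1}E\,s(w_x,w_{x'})\,dx\,dx'\lesssim\eta$.*

*Proof.* Let $-2\le t<t+4b\le2$. By Lemma 4, both of the second differences
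$$Z(0)-2Z(b)+Z(2b),\qquad Z(t+2b)-2Z(t+3b)+Z(t+4b)$$
satisfy $\langle|\cdot|^2\rangle_1\lesssim\eta$. Apply (5) to them and use Lemma 3(c). This gives
$$\Big|\sum_{j=0}^4(-1)^j\binom4j\Phi(|t+jb|)\Big|\lesssim\eta.$$

We use the following theorem of Whitney (1957, 1959). If all fourth differences of a bounded function on a compact interval are at most $\eta$ in absolute value, then the function is uniformly within $C\eta$ of a polynomial of degree at most three, where $C$ is absolute.

Since $\Phi(|t|)$ is even and vanishes at zero, it follows that $\Phi(r)=ar^2+O(\eta)$ on $[0,2]$. By Lemma 3(c), $c\le a\le C$. Divide $Y$ by $\sqrt a$, use Lemma 3(a),(c), and integrate over $r$. ∎

### A.5 Proof of Theorem 1

*Step 1: coordinates from distances.* Let $x_0,\dots,x_d$ range over small fixed neighbourhoods of the vertices of a nondegenerate simplex, and let $x$ range over a bounded set. For $w=(x,y)$ and $w_i=(x_i,y_i)$, we claim that
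$$\ell(w)\lesssim t:=\sum_{i=0}^d\{\ell(w_i)+s(w,w_i)\}.\tag{12}$$
We may assume $t<1$, so that $y$ is bounded. Expanding $|y-y_i|^2$ gives
$$|y^\parallel-x_i|^2+|y^\perp|^2-|x-x_i|^2=O(t+|y^\perp|\sqrt t).$$
Subtracting the equation for $i=0$ from the others shows that $|y^\parallel-x|\lesssim t+|y^\perp|\sqrt t$. The equation for $i=0$ then gives the same bound for $|y^\perp|^2$. Hence both are $O(t)$.

*Step 2: the similarity.* By Lemma 5 and Markov's inequality, we can choose such points $w_0,\dots,w_d$ with $x_i\in B_1$ and
$$s(w_i,w_j)\lesssim\eta,\qquad\int_{B_1}E\,s(w_x,w_i)\,dx\lesssim\eta.$$
The linear map $M$ sending each $x_i-x_0$ to $y_i-y_0$ satisfies $M^TM=I_d+O(\eta)$. By polar decomposition, an isometry of $\mathbb R^q$ makes $y_i=x_i+O(\eta)$ for all $i$. Apply it to $Y$. This completes the choice of $S$, and (12) gives
$$\int_{B_1}E\,\ell(w_x)\,dx\lesssim\eta.$$

*Step 3: propagation.* Call $z\in\mathbb R^d$ *controlled* if it has a neighbourhood $G$ with $E\{\ell(X,Y)I(X\in G)\}\le C\eta$, where $G$ and $C$ do not depend on the normalized response. All interior points of $B_1$ are controlled. We claim that if $z_0\ne z_1$ are controlled points of $U$ and $|z-z_0|=|z_1-z_0|$, then $z$ is controlled.

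Let $x_0$ be uniform near $z_0$, and integrate $x$ against $\mu$ near $z$. Integrate $u$ against $\sigma$ near $(z_1-z_0)/|z_1-z_0|$, and let $t$ be uniform on a small interval $(0,t_0)$. Put
$$x_\pm=x_0+(|x-x_0|^2\pm t)^{1/2}u.$$
Choose the neighbourhoods so small that $x_0$ and $x_\pm$ stay in disjoint closed balls in $U$ on which the loss is already $O(\eta)$.

If $s(w_{x_0},w_x)>2t$, then for one choice of sign, either $(x_0,x_\pm,x)$ is mismatched or $s(w_{x_0},w_{x_\pm})>t$. For fixed $(x_0,x)$, the point $x_\pm$ has bounded density, so Lemma 1 bounds the first event by $O(\varepsilon)$. For fixed $(x_0,t)$, it again has bounded density, because $\mu$ does. After integration over $t$, (1) bounds the second event by $O(\eta)$. Since $s\le1$, we conclude that
$$\iint E\,s(w_{x_0},w_x)\,dx_0\,d\mu(x)\lesssim\eta.$$
Now draw $d+1$ points from small balls about the vertices of a simplex near $z_0$, and integrate (12). This proves the claim.

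*Step 4: conclusion.* The controlled points of $U$ form an open set. Let $\mathcal O$ be its component containing the interior of $B_1$. For $z\in\overline{\mathcal O}$, choose $z_0\in\mathcal O$ with $0<|z-z_0|<1/2$. Since $\mathcal O$ is connected and has diameter at least two, it meets the sphere about $z_0$ through $z$. By Step 3, $z$ is controlled.

Thus $\mathcal O$ is closed in $U$, so $\mathcal O=U$ and every point of $\overline U$ is controlled. A finite cover of $\overline K\cap\overline U$ proves the inequality in (i). If $\varepsilon=0$, it gives $SY=X$ almost surely. The converse follows from Lemma 1(i).

For (ii), append zeros to $Y$ to regard it as a vector in $\mathbb R^d$, and note that $k(d,d)=1$. Then $SY$ lies in a hyperplane. For a closed ball $K\subset U$, the quantity $E[\min\{1,\operatorname{dist}(X,H)\}I(X\in K)]$ is bounded below over all hyperplanes $H$. Part (i) gives $\varepsilon\ge c$. ∎

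### A.6 Proof of Theorem 2

Put $R_i=|X_0-X_i|$ for $i=1,2$. Let $\psi$ be a function whose difference quotients are all at least $1/2$, and put $e_i=\big||Y_0-Y_i|^2-\psi(R_i^2)\big|$. A mismatch implies $|R_1^2-R_2^2|\le4\max(e_1,e_2)$. Given $(W_0,W_1)$, the density of $R_2^2$ at $v$ is $O(v^{(d-2)/2})$. By symmetry and Lemma 1(i), for $d\ge2$,
$$\varepsilon\lesssim E\{\min(1,e_1)(1+R_1)^{d-2}\}.\tag{13}$$
For $d=q=1$, the same argument with unsquared distances gives
$$\varepsilon\lesssim E\min\big(1,\big||Y_0-Y_1|-R_1\big|\big)\lesssim E\min(1,|Y-X|).\tag{14}$$
Part (ii) follows by applying (1), (13) and (14) to $SY$, with $\psi(v)=v$.

For (i), we construct responses satisfying the deficit bound and
$$|Y_0^{(t)}-Y_1^{(t)}|^2=R_1^2+tG+O(t^2)\qquad\text{on }\{X_0,X_1\in K\},\tag{15}$$
where, on this event, $G$ is bounded and is not almost surely a constant multiple of $R_1^2$.

This suffices. By (1),
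$$L_K\gtrsim\inf_{b>0}E\big[\min\{1,|(b-1)R_1^2+btG+O(bt^2)|\};\ X_0,X_1\in K\big].$$
For $b\ge2$ and small $t$, the expectation is bounded below by a constant. For $b<2$, the truncation costs only a constant factor. Linear independence of $R_1^2$ and $G$ then gives the lower bound $c(|b-1|+bt)-Ct^2\gtrsim t$.

If $k=1$, take $Y^{(t)}=X+t\zeta u_0$, where $u_0\in\mathbb R^d$ is a unit vector and $\zeta$ is an independent fair sign. Then (15) holds with $G=2(\zeta_0-\zeta_1)\,u_0\cdot(X_0-X_1)$. By (13) or (14), $\varepsilon\lesssim t$.

If $k\ge2$, define $F_t(x)\in L^2(\sigma)$ by
$$F_t(x)(u)=\sqrt{d/t}\,\{\cos(\sqrt t\,x\cdot u)+\sin(\sqrt t\,x\cdot u)\}.$$
By the symmetry of $\sigma$, we have $\|F_t(x)-F_t(x')\|^2=\psi_t(|x-x'|^2)$, where
$$\psi_t(v)=\frac{2d}t\int\{1-\cos(\sqrt{tv}\,u_1)\}\,d\sigma(u)=v-\frac{tv^2}{4(d+2)}+O(t^2v^3).$$
Moreover, $\psi_t'\ge1/2$ on $[0,1/t]$.

Suppose $k<\infty$, so that $d\ge2$. Let $Y^{(t)}$ be the orthogonal projection of $F_t(X)$ onto the polynomials of degree at most $k$ on the sphere. This space has dimension $H_d(k)\le q$, so it embeds isometrically in $\mathbb R^q$. By Taylor's formula, the discarded part of $F_t(x)$ has squared norm $O(t^k|x|^{2k+2})$. Pythagoras' theorem gives
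$$\big||Y_0^{(t)}-Y_1^{(t)}|^2-\psi_t(R_1^2)\big|\lesssim t^k(|X_0|+|X_1|)^{2k+2}.$$
Thus (15) holds with $G=-R_1^4/\{4(d+2)\}$. Apply (13) with $\psi=\psi_t$ on $[0,1/t]$, continued with slope one. By (C2), the event $R_1^2>1/t$ contributes $O(t^j)$ for every $j$. Hence $\varepsilon\lesssim t^k$.

If $k=\infty$, then $d=1$ and $L^2(\sigma)$ has dimension $2\le q$. Take $Y^{(t)}=F_t(X)$, which satisfies (15) with the same $G$. A mismatch requires $\max(R_1^2,R_2^2)>1/t$, which has probability $O(t^j)$ for every $j$. ∎

### A.7 Proof of Theorem 3

For the stated responses, $|Y_0-Y_1|^2=\chi(|X_0-X_1|)$. There are no mismatches, so $\mathbf{BCor}=1$. Conversely, suppose $\varepsilon=0$.

*Step 1: continuity.* By Lemma 1(ii), mismatches have probability zero. Let $\Gamma$ be the support of $(X,Y)$ in $U\times\mathbb R^q$. For any three points of $\Gamma$,
$$|x_0-x_1|<|x_0-x_2|\ \Longrightarrow\ |y_0-y_1|\le|y_0-y_2|,\tag{16}$$
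because the violating triples form an open null set.

The projection of $\Gamma$ is dense in $U$. Applying (16) with points on either side of a compact interval shows that $\Gamma$ is bounded over that interval. Its projection is therefore all of $U$.

We now use a packing argument as in Arias-Castro (2017). Suppose $(x,y),(x,y')\in\Gamma$. Choose $(x_i,y_i)\in\Gamma$, starting from $(x,y)$, so that $x_0<\dots<x_n$ lie in a fixed compact interval and have increasing gaps. By (16), the $y_i$ are pairwise at least $|y-y'|$ apart. They lie in a bounded set and $n$ is arbitrary, so $y=y'$.

Thus $\Gamma$ is the graph of a locally bounded function $f$, which is continuous because its graph is closed. Taking limits in (16) gives
$$|f(x+r)-f(x)|=|f(x)-f(x-r)|\qquad\text{whenever }x\pm r\in U.\tag{17}$$

*Step 2: translation invariance.* Consider a long finite sequence $z_i=f(x+ih)$, and call $(z_i,\dots,z_{i+n})$ an $n$-window. By (17), $|z_{i+j}-z_i|$ has period $j$ in $i$. So every $n$-window is congruent to its shifts by multiples of $n!$.

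Let $D(n)\le q$ be the largest affine dimension of an $n$-window. Put $\nu_0=1$ and $\nu_{j+1}=\nu_j!+\nu_j+1$. Since $D$ is nondecreasing, $D(\nu_j)=D(\nu_{j+1})$ for some $j\le q$. Put $L=\nu_{j+1}-1$.

Every $L$-window contains a $\nu_j$-window of dimension $D(\nu_j)$, and no $(L+1)$-window has larger dimension. Consecutive $L$-windows therefore have the same affine hull, which is the hull of the whole sequence.

Let $P=\nu_{q+1}!$, a number depending only on $q$. Each $(L+1)$-window is carried to its shift by $P$ by a unique isometry of this hull. Consecutive isometries agree on an $L$-window, so they coincide. Hence $|z_{i+P}-z_{i'+P}|=|z_i-z_{i'}|$ for all admissible $i,i'$.

Take $h=r/M$ for a large integer $M$. Then $|f(x+r)-f(x)|$ is unchanged when $x$ moves by admissible multiples of $Pr/M$. Letting $M\to\infty$ and using continuity, we find that $|f(x+r)-f(x)|^2=\chi(r)$ does not depend on $x$.

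*Step 3: the curve.* The affine hull of $f(U)$ is spanned by the image of a compact subinterval. For small $t$, the map $f(x)\mapsto f(x+t)$ therefore extends to a unique isometry $T_t$ of this hull. These maps form a continuous local one-parameter group of rigid motions. Hence, in Euclidean coordinates on the hull, $f'=Af+w$ with $A$ skew-symmetric.

Splitting the space into the kernel and the invariant planes of $A$ gives the stated formulas for $Y$ and $\chi$. The function $\chi$ is analytic and, by (16), nondecreasing on $(0,\operatorname{diam}U)$. It is nonconstant because $Y$ is nonconstant. It is therefore strictly increasing there. ∎

### A.8 Proof of Corollary 2

By Definition 3 of Pan et al. (2019), each of the $2p+1$ empirical squared Ball covariances involved is a V-statistic of order six with kernel bounded by one. Its bias is $O(1/n)$, and one observation changes it by $O(1/n)$. Put $u_n=\{\log(2p/\alpha)/n\}^{1/2}$. The bounded differences inequality shows that, with probability at least $1-\alpha$, all these statistics are within $Cu_n$ of their population values.

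The population denominators are bounded below in terms of $b_0$. For small $u_n$, we therefore have $\varepsilon(X^{(r)},Y)\le1-\widehat\rho_r+Cu_n$ for all $r$, and Theorem 1 applies. Otherwise the claim follows from $L_K\le1$ and $\widehat\rho_r\le1$. ∎
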